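# Exponential Hardness of Learning Massart Halfspaces Beyond the Noise Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to learn a halfspace in $N$ dimensions, under Massart noise of rate at most $\eta$, to error smaller than $\eta$. Error $\eta+\epsilon$ is achievable in polynomial time. The published lower bounds for doing better are at most quasi-polynomial, and the cryptographic one assumes nearly exponential hardness of Learning with Errors (LWE).

We give a polynomial-time reduction from LWE. It shows that error $\eta-N^{-C}$ is hard to achieve, for every constant $C$, assuming only that LWE has no polynomial-time algorithm. Under the nearly exponential assumption we obtain a tradeoff: if the optimal error is at most $\eta-\Delta$, where $\Delta\ge N^{-1/4}$, then improving on $\eta$ takes time $\exp((\log N/\Delta)^{2-o(1)})$. This bound reaches $2^{N^{1/2-o(1)}}$.

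For halfspaces with margin $\gamma$ we also give a matching algorithm. Under the same assumption, optimal learning takes time $\exp(\gamma^{-1/2\pm o(1)})$ with Massart noise, compared with $\exp(\gamma^{-1\pm o(1)})$ with agnostic noise.

## 1 Introduction

### 1.1 Background and Motivation

A halfspace is a function $f(x)=\mathrm{sign}(\langle w,x\rangle-w_0)$ on $\mathbb R^N$. We consider distribution-free PAC learning of halfspaces in the following noise model, which goes back to Sloan [Slo88] and to Massart and Nédélec [MN06].

**Definition 1.1 (Massart Noise).** Let $\eta\in(0,1/2)$. A distribution on pairs $(x,y)\in\mathbb R^N\times\{\pm1\}$ is *$\eta$-Massart* if some halfspace $f$ satisfies $\Pr[y\ne f(x)\mid x]\le\eta$ almost surely. We write $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{OPT}=\mathrm{err}(f)$.

The target $f$ is the Bayes classifier, and $\mathrm{OPT}\le\eta$. When every label is flipped with the same probability, error $\mathrm{OPT}+\epsilon$ is achievable in polynomial time [BFKV96]. For general Massart noise, polynomial-time algorithms reach error $\eta+\epsilon$ [DGT19, CKMY20, DKT21]. This guarantee gains nothing from the examples whose labels are more reliable than the bound $\eta$ requires.

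Diakonikolas, Kane, Manurangsi and Ren [DKMR22] explained this limitation by a reduction from LWE. Assuming that $n$-dimensional LWE needs time $2^{n^\beta}$ for every $\beta<1$, they showed that polynomial-time learners must incur error $\Omega(\eta)$, even when $\mathrm{OPT}$ is very small.

Their reduction has super-polynomial size. It therefore yields only a quasi-polynomial lower bound, and it yields nothing if LWE is merely hard for polynomial time. They left open whether quasi-polynomial or subexponential algorithms can obtain improved error guarantees, and they connected this issue to the strength of their assumption.

**Question 1.2.** How much time is needed to achieve error below $\eta$? Does hardness follow from the polynomial hardness of a standard problem?

### 1.2 Our Results

We use two forms of the LWE assumption, both stated in Section 2. *Polynomial LWE* rules out polynomial-time distinguishers. *Subexponential LWE* is the assumption of [DKMR22]. All our lower bounds apply to improper learners.

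**Theorem 1.3 (Hardness from Polynomial LWE).** Assume polynomial LWE, and fix constants $\eta\in(0,1/2)$ and $\xi,C>0$. No polynomial-time learner achieves error at most $\eta-N^{-C}$ on all $\eta$-Massart distributions over $\{\pm1\}^N$ with $\mathrm{OPT}\le\eta-N^{-\xi}$.

Thus a learner cannot obtain even an inverse-polynomial share of the available improvement over $\eta$. By Regev's reduction [Reg09], such a learner would give polynomial-time quantum algorithms for approximating worst-case lattice problems within polynomial factors.

**Theorem 1.4 (Time–Accuracy Tradeoff).** Assume subexponential LWE, and fix constants $\eta,\zeta\in(0,1/2)$ and $C>0$. Let $N^{-1/4}\le\Delta\le(1-\zeta)\eta$, and put
$$k=\left(\frac{\log N}{\Delta}\right)^2.$$
No learner running in time $2^{k^{1-\zeta}}$ achieves error at most $\eta-k^{-C}$ on all $\eta$-Massart distributions over $\{\pm1\}^N$ with $\mathrm{OPT}\le\eta-\Delta$.

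Three points on this tradeoff are shown below.

| Promise on $\mathrm{OPT}$ | Time needed to improve on $\eta$ |
|---|---|
| $\mathrm{OPT}\le\eta/100$ | $\exp(\log^{2-o(1)}N)$ |
| $\mathrm{OPT}\le\eta-\log^{-A}N$ | $\exp(\log^{2A+2-o(1)}N)$ |
| $\mathrm{OPT}\le\eta-N^{-1/4}$ | $\exp(N^{1/2-o(1)})$ |

In particular, fix any $c\in(0,1]$. Achieving error $(1-c)\eta+c\cdot\mathrm{OPT}+\epsilon$ with $\epsilon=1/N$ takes time $2^{N^{1/2-o(1)}}$. For $c=0$, polynomial time suffices.

Our last result determines the exponent for halfspaces with a margin. A halfspace $\mathrm{sign}\langle w,x\rangle$ with $\|w\|_2=1$ has *margin $\gamma$* if, almost surely, $\|x\|_2\le1$ and $|\langle w,x\rangle|\ge\gamma$.

**Theorem 1.5 (Tight Bounds with a Margin).**

1. If the target has margin $\gamma$, an $\eta$-Massart distribution can be learned to error $\mathrm{OPT}+\epsilon$ in time
$$\mathrm{poly}(N)\cdot\exp\!\Big(O\Big(\gamma^{-1/2}\log\tfrac{4}{\epsilon(1-2\eta)}\Big)\Big).$$
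2. Assume subexponential LWE, and fix $\eta,\zeta\in(0,1/2)$. This task cannot be solved for $\epsilon=\gamma$ in time $\mathrm{poly}(N)\cdot\exp(\gamma^{-1/2+\zeta})$.
3. Under the same assumption, if the labels are arbitrary, coming within $\gamma$ of the error of the best margin-$\gamma$ halfspace is impossible in time $\mathrm{poly}(N)\cdot\exp(\gamma^{-1+\zeta})$.

Part 3 matches the $\exp(\tilde O(1/\gamma))$ agnostic algorithm of [SSS11]. Uniform label noise can be handled in polynomial time [Byl94]. The three noise models therefore have three different complexities.

Our exponential bounds concern instances where $\mathrm{OPT}$ lies an inverse-polynomial distance below $\eta$. We do not prove an exponential bound when $\mathrm{OPT}\ll\eta$; see Section 5.

### 1.3 Brief Technical Overview

An LWE sample can be turned into a vector $x$ together with a noisy value of $\theta t \bmod 1$. Here $t=\langle s,x\rangle$, the vector $s$ is the secret, and the reduction chooses the frequency $\theta$. If we keep only the samples where this value is near zero, then $t$ concentrates on a comb of spacing $1/\theta$.

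The constructions of [DK22, DKMR22] mix combs with nearly equal spacings. Many teeth survive the mixing, so a polynomial of large degree is needed to recognize them. Linearizing that polynomial causes the super-polynomial blowup.

We instead draw $\theta$ from all of $[1,2]$, afresh for each sample. Every tooth is then smeared out except the one at $t=0$, which all the combs share. This tooth has mass $\Omega(1/\sqrt n)$, and a quadratic polynomial recognizes it. It will be the negative region of the target.

Two further properties are needed. First, the conditional label probability must jump at the boundary of this region. Second, outside the region it must exceed the label frequency of the null case by far less than $1/\sqrt n$. Without the second property, a constant hypothesis would already improve on $\eta$.

We obtain both by generating the positive examples from the same comb, shifted by a small phase $u$, and adding a common background to the two labels. Near the origin, the shift separates the labels by an interval that contains no examples. Far from the origin, $\theta t\bmod1$ has a Lipschitz density, so the shift changes probabilities by a factor of only $1+O(u)$. We can make $u$ any inverse polynomial without reducing the mass of the central tooth.

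This proves Theorem 1.3. To enlarge the gap $\eta-\mathrm{OPT}$, we concatenate $d$ examples with the same label and test whether any of them lies in its central tooth. The dimension becomes $N=n^{O(d)}$, and the gap grows to about $d/\sqrt n$. Solving for $n$ gives the exponent in Theorem 1.4.

### 1.4 Prior and Related Work

The closest work is [DKMR22]. We take from it our starting variant of LWE and the plan of lifting samples and then rejecting some of them. Mixing combs of different spacings originates in the Statistical Query (SQ) lower bound of [DK22]. Other SQ lower bounds concern error $\mathrm{OPT}+\epsilon$ [CKMY20], the sharp threshold $\eta$ [NT22], and low-weight halfspaces on the cube [DKRS22]. All these bounds are at most quasi-polynomial in $N$ at inverse-polynomial accuracy.

In the agnostic model, hardness of exact learning under polynomial lattice assumptions has long been known [FGKP06, KS09]. Further hardness results appear in [Dan16, DKR23, Tie23], the last two using continuous forms of LWE [BRST21, GVV22]. These reductions need no pointwise bound on the noise, which is the main constraint in our setting. For noiseless intersections of halfspaces, algorithms running in time $2^{\tilde O(\sqrt N)}$ were recently given for constantly many halfspaces [APS26] and for polyhedra with a margin [PV26].

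Our concatenation step combines threshold tests by adding rational functions, following [BRS95]. Our margin algorithm combines the one-sided polynomial approximations used in reliable learning [KT14, GKKT17] with the kernel method of [SSS11].

**Organization.** Section 2 fixes the notation and assumptions. Section 3 presents the reduction, Section 4 treats margins, and Section 5 discusses what remains open. The appendices contain the deferred proofs.

## 2 Preliminaries

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$. For $b\in\mathbb T$, let $|b|_{\mathbb T}$ be its distance to $0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on any parameter declared to be constant.

**Learners.** A learner receives i.i.d. examples and must meet its error guarantee with probability at least $2/3$. Its hypothesis can be arbitrary, but its time bound also applies to evaluating that hypothesis.

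**Learning with Errors.** In LWE with dimension $l$ and prime modulus $q$, a sample is $(a,\langle a,s\rangle+e\bmod q)$. The secret $s\in\mathbb Z_q^l$ is uniform and is shared by all samples. The vector $a\in\mathbb Z_q^l$ is uniform, and $e$ is a discrete Gaussian of parameter $c\sqrt l$ for a large constant $c$. The task is to distinguish such samples from uniform ones.

**Assumption 2.1.** For every polynomially bounded prime $q=q(l)$:

- *(Polynomial LWE)* No algorithm has running time $\mathrm{poly}(l)$ and advantage $1/\mathrm{poly}(l)$.
- *(Subexponential LWE)* For every constant $\beta<1$, no algorithm has running time $2^{O(l^\beta)}$ and advantage $2^{-O(l^\beta)}$.

As usual in cryptography, the algorithms may be non-uniform, and success for infinitely many $l$ counts as a break.

We work with a version of LWE on the torus.

**Definition 2.2.** In $\mathrm{TLWE}(n,\nu)$ we receive independent samples $(a,b)\in\mathbb T^n\times\mathbb T$, with $a$ uniform, and must distinguish two cases.

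- **Alternative hypothesis:** $b=\langle a,s\rangle+e\bmod1$. The secret $s$ is uniform in $\{\pm1\}^n$ and is shared by all samples. Each $e$ is an independent $\mathcal N(0,\nu^2/n)$ variable conditioned on $|e|\le\nu$.
- **Null hypothesis:** $b$ is uniform and independent of $a$.

**Lemma 2.3** ([Mic18, GVV22]; see [DKMR22, Lemma 2.5 and Theorem B.1])**.** Fix a constant $A>0$. Under polynomial LWE, no polynomial-time algorithm solves $\mathrm{TLWE}(n,n^{-A})$ with advantage $1/3$. Under subexponential LWE, no algorithm does so in time $2^{O(n^\beta)}$, for any constant $\beta<1$.

The cited reduction has polynomial overhead and loses a factor proportional to the number of samples in the advantage. We apply it with $l=\lfloor n/\log^2n\rfloor$ and a large enough polynomial $q$. It is stated for unconditioned Gaussian noise. Conditioning changes each sample by $e^{-\Omega(n)}$ in total variation distance, which is negligible in both regimes.

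We describe our reduction using real numbers. Its final output is discrete, and using $O(n)$ bits of precision changes each attempt by $2^{-\Omega(n)}$ in total variation distance. This is also negligible.

## 3 Reduction from LWE to Improving on the Noise Rate

The construction has several parameters, whose constraints we collect here.

**Condition 3.1.** The dimension $n$ is even, $1\le d\le n$, and $p\in(0,1/2]$. The shift $u$ and the width $\alpha$ are powers of two, and
$$u\le\frac1{64},\qquad \alpha\le\frac{u}{32\sqrt d},\qquad \nu\le\frac\alpha2 .$$

Theorems 1.3 and 1.4 follow from the next theorem by choosing $n$ and $d$; see Appendix B.

**Theorem 3.2.** Fix constants $\eta\in(0,1/2)$ and $C>0$. There are constants $c,C_1>0$ such that the following holds for all large even $n$ and all $1\le d\le n$.

A randomized procedure converts samples of $\mathrm{TLWE}(n,n^{-C-3})$ into labeled examples over $\{\pm1\}^{N_0}$, where $N_0\le(C_1n\log n)^{2d}$. It takes expected time $n^{O(d)}$ per example. Given the secret, the examples are i.i.d., and:

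1. Under the null hypothesis, the label is independent of the example and equals $-1$ with probability $\eta-n^{-C}$.
2. Under the alternative hypothesis, the distribution is $\eta$-Massart, and
$$\mathrm{OPT}\le\frac{\eta}{1+\eta\,(e^{cd/\sqrt n}-1)}.$$
The target has integer weights of magnitude $n^{O(d)}$.

### 3.1 Lifting with a Random Frequency

We first turn an LWE sample into a real vector whose distribution is exactly independent of the frequency. For this we use the probability density
$$\varphi(z)\ \propto\ \left(\frac{\sin(\pi z/2)}{z}\right)^4 .$$
It is symmetric and has finite variance, which we denote by $V$.

The function $\sin(\pi z/2)/(\pi z)$ is the Fourier transform of the indicator of $[-1/4,1/4]$. Hence $\mathbf E_{z\sim\varphi}[e^{2\pi i\omega z}]=0$ whenever $|\omega|\ge1$. It follows that $\theta z\bmod1$ is exactly uniform for every $\theta\ge1$. Equivalently,
$$\sum_{j\in\mathbb Z}\frac1\theta\,\varphi\!\left(\frac{a+j}{\theta}\right)=1\qquad\text{for all } a\in[0,1),\ \theta\ge1. \tag{1}$$

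**Algorithm 1 (Lifting).** The input is a sample $(a,b)$.

1. Draw $\theta\in[1,2]$ from the triangular density $G(\theta)=4\min(\theta-1,\,2-\theta)$.
2. Independently for each $i$, choose $j\in\mathbb Z$ with the probabilities in (1) for $a=a_i$. Set $x_i=(a_i+j)/\theta$.
3. Output $(x,b)$.

Call $x\in\mathbb R^n$ *short* if each of its two halves has squared norm at most $Vn$.

**Lemma 3.3.** The coordinates of $x$ are i.i.d. with density $\varphi$. Moreover:

1. Under the null hypothesis, $b$ is uniform and independent of $x$.
2. Under the alternative hypothesis, $b=\theta\langle s,x\rangle+e\bmod1$, where $x,\theta,e$ are independent given $s$.
3. We have $\Pr[x\text{ is short}]\ge1/4$. There is an absolute constant $c_1>0$ such that, for all $s\in\{\pm1\}^n$ and $h\in(0,1]$,
$$\Pr\big[x\text{ is short and }|\langle s,x\rangle|\le h\big]\ge c_1h/\sqrt n .$$

The proof is in Appendix A.

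### 3.2 Isolating a Single Tooth

An example with label $\pm1$ will be kept with probability $F_\pm(b)$, where
$$F_-(b)=\mathbf 1\{|b|_{\mathbb T}\le\alpha\}+\alpha\,\mathbf 1\{|b|_{\mathbb T}\ge\tfrac1{32}\},$$
$$F_+(b)=\mathbf 1\{|b-u|_{\mathbb T}\le\alpha\}+\alpha\,\mathbf 1\{|b|_{\mathbb T}\ge\tfrac1{32}\}.$$
The first term of each function produces a comb, and the second is the common background. Both functions take values in $[0,1]$. They have the same integral $Z$, and $2\alpha\le Z\le3\alpha$.

Under the alternative hypothesis, the probability of keeping $x$ depends only on $t=\langle s,x\rangle$. It equals
$$P_\pm(t)=\mathbf E_{\theta,e}\big[F_\pm(\theta t+e)\big].$$
The following lemma is the core of the reduction.

**Lemma 3.4.** Under Condition 3.1:

1. If $|t|\le\alpha/4$, then $P_-(t)=1$.
2. If $|t|\le u/4$, then $P_+(t)=0$.
3. If $2\alpha<|t|\le u/4$, then $P_-(t)=0$.
4. If $|t|>u/4$, then $P_-(t)\le(1+800u)\,P_+(t)$.

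*Proof.* We always have
$$|t|-\alpha/2\ \le\ |\theta t+e|\ \le\ 2|t|+\alpha/2 .$$
This gives item 1. If $|t|\le u/4$, it gives $|\theta t+e|<u-\alpha<1/32$, which proves item 2. If also $|t|>2\alpha$, then $|\theta t+e|>\alpha$, which proves item 3.

For item 4, suppose first that $u/4<|t|\le1/4$. Then $\alpha<|\theta t+e|<1-\alpha$. Only the background contributes to $P_-(t)$, so $P_-(t)\le P_+(t)$.

Now suppose that $|t|>1/4$, and fix $e$. The real random variable $\theta t+e$ has a density that is $4/t^2$-Lipschitz and is supported on an interval of length $|t|$. At any point of $\mathbb T$, its density modulo $1$ is a sum of at most $|t|+1\le5|t|$ nonzero translates. That density is therefore Lipschitz with constant $20/|t|\le80$.

The arcs in the first terms of $F_-$ and $F_+$ have length $2\alpha$ and differ by a shift of $u$. Averaging over $e$ gives
$$P_-(t)-P_+(t)\le160\,\alpha u. \tag{2}$$

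It remains to bound the background from below. Since $G\ge1$ on $[5/4,7/4]$, the density of $\theta t+e$ is at least $1/|t|$ on an interval of length $L=|t|/2\ge1/8$. The part of this interval within $1/32$ of an integer has length at most $(L+1)/16\le9L/16$. Thus $|\theta t+e|_{\mathbb T}\ge1/32$ with probability at least $7/32$, and so $P_+(t)\ge\alpha/5$. Combining this with (2) proves item 4. ∎

### 3.3 The Full Hard Instance

**Algorithm 2 (One Labeled Example).** Repeat the following attempt until it accepts.

1. Set $y=-1$ with probability $p$, and $y=+1$ otherwise.
2. Apply Algorithm 1 independently to $d$ fresh samples, obtaining $(x^{(j)},b^{(j)})$ for $j=1,\dots,d$.
3. Reject if some $x^{(j)}$ is not short. Otherwise, accept with probability $\prod_jF_y(b^{(j)})$.

On acceptance, output $X=(x^{(1)},\dots,x^{(d)})$ and $y$.

Note that the label is drawn again in every attempt.

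**Null Hypothesis Analysis.** Each $b^{(j)}$ is uniform and independent of everything else. A tuple of short vectors is therefore accepted with probability $Z^d$, whatever its label. This proves the following.

**Lemma 3.5.** Under the null hypothesis, the output label is independent of $X$, and $\Pr[y=-1]=p$. Each attempt accepts with probability at least $(\alpha/2)^d$.

**Alternative Hypothesis Analysis.** Fix $s$, write $t_j=\langle s,x^{(j)}\rangle$, and define the negative region
$$S=\{X:\ |t_j|\le2\alpha\text{ for some }j\}.$$
Let $c=c_1/12$.

**Lemma 3.6.** Under the alternative hypothesis, each attempt accepts with probability at least $p\,(c_1\alpha/(4\sqrt n))^d$. The output has these properties:

1. Almost surely, each $j$ satisfies $|t_j|\le2\alpha$ or $|t_j|>u/4$.
2. On $S$ we have $y=-1$. Outside $S$ we have $\Pr[y=-1\mid X]\le p(1+800u)^d$.
3. $\Pr[X\in S]\ge(e^{cd/\sqrt n}-1)\cdot\Pr[y=-1,\ X\notin S]$.
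4. If $d=1$, then $\Pr[X\in S]\ge pc/\sqrt n$.

The proof, in Appendix A, applies Lemma 3.4 to each block.

**Embedding in the Cube.** Let $\rho$ be the largest power of two not exceeding $\alpha/n$. Round each coordinate of $x^{(j)}$ to the nearest multiple of $\rho$, obtaining $\bar x^{(j)}$. Put $\bar t_j=\langle s,\bar x^{(j)}\rangle$. Then $|\bar t_j-t_j|\le\alpha$, so
$$|t_j|\le2\alpha\ \Rightarrow\ |\bar t_j|\le3\alpha,\qquad\quad |t_j|>\frac u4\ \Rightarrow\ |\bar t_j|\ge\frac{7u}{32}. \tag{3}$$

Since $x^{(j)}$ is short, we can write $\bar x^{(j)}$ in offset binary with $M=O(n\log(n/\alpha))$ bits in $\{\pm1\}$. Each $\bar t_j$ is an affine function of the bits of block $j$.

Let $\Phi(X)$ list all products formed by choosing one multilinear monomial of degree at most two from each block. It has at most $M^{2d}$ coordinates, all in $\{\pm1\}$, and it can be computed without knowing $s$.

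**Lemma 3.7.** There is a halfspace $f$ such that, almost surely, $f(\Phi(X))=-1$ exactly when $X\in S$. Its weights are integers of magnitude $(n/\alpha)^{O(d)}$.

*Proof.* Let $\tau_j=\bar t_j^{\,2}+\alpha^2>0$, and define
$$Q=\Big(\prod_{j=1}^d\tau_j\Big)\Big(1-\sum_{j=1}^d\frac{20\alpha^2}{\tau_j}\Big).$$
This is a polynomial of degree at most two in each block, so it is a linear function of $\Phi(X)$.

If $X\in S$, then (3) gives $\tau_j\le10\alpha^2$ for some $j$, and so $Q<0$. If $X\notin S$, then Lemma 3.6(1) and (3) give $\tau_j\ge(7u/32)^2\ge49d\alpha^2$ for every $j$. The sum is then at most $20/49$, and so $Q>0$.

Finally, $(2/\rho)^{2d}Q$ has integer coefficients of the stated magnitude. ∎

**Putting Everything Together.** We can now prove the reduction theorem.

*Proof of Theorem 3.2.* Let $p=\eta-n^{-C}$. Let $u$ be the largest power of two not exceeding $n^{-C-2}$, and let $\alpha$ be the largest power of two not exceeding $u/(32\sqrt n)$. For large $n$, Condition 3.1 holds with $\nu=n^{-C-3}$.

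Run Algorithm 2 and output $(\Phi(X),y)$. The dimension bound holds because $M=O(n\log n)$. The time bound follows from the acceptance probabilities in Lemmas 3.5 and 3.6. The null case is Lemma 3.5.

In the alternative case, take $f$ from Lemma 3.7. Given $X\in S$, it makes no error. Given $X\notin S$, it errs with probability at most
$$p(1+800u)^d\le(\eta-n^{-C})\big(1+O(n^{-C-1})\big)\le\eta .$$
Conditioning on $\Phi(X)$ averages these probabilities, so the output distribution is $\eta$-Massart.

Moreover, $\mathrm{OPT}=\Pr[y=-1,\ X\notin S]$. By Lemma 3.6(3),
$$\mathrm{OPT}\le\eta\,\big(1-\Pr[X\in S]\big)\le\eta-\eta\,(e^{cd/\sqrt n}-1)\,\mathrm{OPT}.$$
Rearranging completes the proof. ∎

**Remark 3.8.** For $d=1$ the weights are polynomially bounded. If we repeat each coordinate polynomially many times, the target becomes a majority vote over a set of literals. So under polynomial LWE, even majorities cannot be learned to error $(\eta+\mathrm{OPT})/2+\epsilon$ in time $\mathrm{poly}(N,1/\epsilon)$.

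## 4 Halfspaces with a Margin

The algorithm for Theorem 1.5(1) repeatedly finds a region on which flipping its current hypothesis lowers the error. To find one, it searches for a nonnegative function that correlates with the current mistakes.

Under Massart noise, it suffices that this function be small on one side of the target and *at least* $1$ on the other. Large values on the second side can only help, because every label there has the correct bias. A polynomial of degree $\tilde O(\gamma^{-1/2})$ has this one-sided behavior. Appendix C gives the details. Here we prove the lower bounds.

*Proof of Theorem 1.5(2) and (3).* Run Algorithm 2 on $\mathrm{TLWE}(n,1/n)$ with $d=1$, $u=2^{-10}$ and $\alpha=2^{-15}$. Let $\bar x$ be the rounded example. For large $n$ we have $\|\bar x\|_2\le R$, where $R=\sqrt{3Vn}$.

In the alternative case, (3) shows that $|\bar t|\le3\alpha$ on $S$ and $|\bar t|\ge7\alpha$ outside $S$. For constant $p$, Lemma 3.6(4) gives $\kappa:=\Pr[X\in S]=\Omega(n^{-1/2})$.

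For part 2, take $p=\eta/2$ and use the example
$$\tfrac1{\sqrt2}\big(\bar x\bar x^{\top}/R^2,\ 1\big),$$
which has norm at most $1$ and dimension $n^2+1$. The weight vector $(R^2ss^\top,\,-25\alpha^2)$ has norm $O(n^2)$, and its inner product with the example is $(\bar t^{\,2}-25\alpha^2)/\sqrt2$. It therefore defines a halfspace that is negative exactly on $S$ and has margin $\gamma=\Theta(n^{-2})$. By Lemma 3.6(2), the distribution is $\eta$-Massart, with $\mathrm{OPT}=\Pr[y=-1]-\kappa$.

A hypothesis with error at most $\mathrm{OPT}+\gamma$ thus beats the constant $+1$ by $\Omega(n^{-1/2})$. In the null case no hypothesis beats that constant. Polynomially many fresh examples distinguish these outcomes. The claimed learner would solve TLWE in time $2^{O(n^{1-2\zeta})}$, contradicting Lemma 2.3.

For part 3, take $p=1/2$ and use the example $(\bar x/R,\,1)/\sqrt2$. The halfspaces $h_1=\mathrm{sign}(\bar t-5\alpha)$ and $h_0=\mathrm{sign}(\bar t+5\alpha)$ have margin $\gamma=\Theta(1/n)$. They disagree exactly on $S$, where $y=h_1=-1$. Hence
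$$\mathbf E[yh_1]-\mathbf E[yh_0]=2\kappa,$$
so either $h_1$ or $-h_0$ has error at most $(1-\kappa)/2$. In the null case every hypothesis has error $1/2$. The claimed learner would solve TLWE in time $2^{O(n^{1-\zeta})}$, again a contradiction. ∎

## 5 Discussion

We have shown that improving on the noise bound $\eta$ is hard under polynomial LWE. Under subexponential LWE it can require time $2^{N^{1/2-o(1)}}$. For optimal learning with a margin, our upper and lower bounds have the same exponent.

The main remaining question concerns constant $\Delta$. There our lower bound is $\exp(\log^{2-o(1)}N)$. It holds at the threshold $\eta$ itself, whereas the bound of [DKMR22] holds at $\Omega(\eta)$ but allows a smaller $\mathrm{OPT}$. Neither result excludes a quasi-polynomial algorithm with error $\eta/2$ when $\mathrm{OPT}\le\eta/100$. More generally, we have not proved an upper bound matching the tradeoff of Theorem 1.4.

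## Appendix A: Omitted Proofs from Section 3

*Proof of Lemma 3.3.* Fix $\theta$. The map $(a_i,j)\mapsto(a_i+j)/\theta$ is a bijection from $[0,1)\times\mathbb Z$ to $\mathbb R$. Since $a_i$ is uniform, a change of variables shows that $x_i$ has density $\varphi$. The coordinates are independent, and their law does not depend on $\theta$.

The pair $(x,\theta)$ is generated from $a$ and fresh randomness. It is therefore independent of $b$ in the null case, and independent of $(s,e)$ in the alternative case. Since $\theta x-a$ and $s$ are integer vectors, $\langle a,s\rangle\equiv\theta\langle s,x\rangle\pmod1$. This proves items 1 and 2.

Each half of $x$ has expected squared norm $Vn/2$. By Markov's inequality, it meets its norm bound with probability at least $1/2$. Hence $x$ is short with probability at least $1/4$.

Write $\langle s,x\rangle=T_1-T_2$, where $T_i$ depends only on half $i$. Let $E_i$ be the event that half $i$ meets its norm bound and $|T_i|\le\sqrt{2Vn}$. By the symmetry of $\varphi$, the two pairs $(T_i,\mathbf 1_{E_i})$ are i.i.d. Chebyshev's inequality gives $\Pr[E_i]\ge1/2-1/4=1/4$.

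Partition $[-\sqrt{2Vn},\sqrt{2Vn}]$ into $m=O(\sqrt n/h)$ intervals of length at most $h$. By Cauchy–Schwarz, with probability at least $1/(16m)$ both events hold and $T_1,T_2$ fall in the same interval. This proves item 3. ∎

*Proof of Lemma 3.6.* Let $\pi_{-1}=p$ and $\pi_{+1}=1-p$. By Lemma 3.3, the density of the output $(X,y)$ is proportional to
$$\pi_y\prod_{j=1}^d\varphi^{\otimes n}(x^{(j)})\;\mathbf 1\{x^{(j)}\text{ is short}\}\;P_y(t_j). \tag{4}$$
The total mass of (4) is the acceptance probability of one attempt.

Item 1 follows from Lemma 3.4(2) and (3). On $S$, some factor $P_+(t_j)$ vanishes, so $y=-1$. Outside $S$, every $|t_j|$ exceeds $u/4$. Writing $\Lambda=(1+800u)^d$, Lemma 3.4(4) then gives
$$\Pr[y=-1\mid X]\le\frac{p\Lambda}{p\Lambda+1-p}\le p\Lambda .$$
This proves item 2.

For a single block, Lemmas 3.3(3) and 3.4(1) give
$$\mathbf E\big[\mathbf 1\{x\text{ is short},\ |t|\le2\alpha\}\,P_-(t)\big]\ge\frac{c_1\alpha}{4\sqrt n}. \tag{5}$$
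This implies the stated bound on the acceptance probability. The marginal distribution of $b$ is uniform, so we also have
$$\mathbf E\big[\mathbf 1\{x\text{ is short}\}\,P_\pm(t)\big]\le\mathbf E[F_\pm(b)]=Z\le3\alpha. \tag{6}$$
For $d=1$, the bounds (5) and (6) give item 4.

By (4), the blocks are i.i.d. given $y=-1$. By (5) and (6), each of them then satisfies $|t_j|\le2\alpha$ with probability at least $c/\sqrt n$. Thus $\Pr[X\notin S\mid y=-1]\le e^{-cd/\sqrt n}$, which implies item 3. ∎

## Appendix B: Proofs of the Main Hardness Results

Both proofs use the same test. Apply Theorem 3.2 with a constant $C'$, and pad the examples with constant coordinates to dimension $N\ge N_0$.

Suppose that a time-$T$ learner achieves error at most $\eta-2n^{-C'}$ in the alternative case. In the null case, every hypothesis has error at least $\eta-n^{-C'}$. Run the learner, and estimate the error of its hypothesis to within $n^{-C'}/3$ using $\mathrm{poly}(n)$ fresh examples. Answer "alternative" if the estimate is below $\eta-\frac32n^{-C'}$.

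We answer "null" if the learner exceeds its time bound, or if sampling takes more than a large constant times its expected-time bound. The test solves TLWE with advantage at least $1/3$ in time $T\cdot\mathrm{poly}(N,n^d)$.

*Proof of Theorem 1.3.* Let $\xi'=\min(\xi,1/3)$, and let $n$ be the largest even integer not exceeding $N^{\xi'}$. Take $d=1$ and $C'=C/\xi'+1$. For large $N$ we have $N_0\le N$ and $2n^{-C'}\le N^{-C}$.

In the alternative case,
$$\mathrm{OPT}\le\eta-\Omega(n^{-1/2})\le\eta-N^{-\xi},$$
so the learner's guarantee applies. The test runs in time $\mathrm{poly}(n)$, contradicting Lemma 2.3. ∎

*Proof of Theorem 1.4.* Take $C'=2C+1$. Let $n$ be the smallest even integer that is at least $k^{1-\zeta/2}$, and let
$$d=\left\lfloor\frac{\log N}{2\log(C_1n\log n)}\right\rfloor .$$

We check the parameters for large $N$. Since $k\le\sqrt N\log^2N$, we have $(C_1n\log n)^2\le N$. Thus $d\ge1$ and $d=\Omega(\log N/\log k)$. Also $d\le\log N\le\sqrt k\le n$ and $N_0\le N$. Finally, $n\ge k^{3/4}$ gives $2n^{-C'}\le k^{-C}$.

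Using $\log N=\Delta\sqrt k$, we obtain
$$\frac{cd}{\sqrt n}=\Omega\!\left(\frac{\Delta\,k^{\zeta/4}}{\log k}\right)\ge\Delta\,k^{\zeta/5}.$$
In the alternative case, it follows that
$$\mathrm{OPT}\le\frac{\eta}{1+\eta\Delta k^{\zeta/5}}\le\eta-\Delta .$$
The last inequality is equivalent to $\eta(\eta-\Delta)k^{\zeta/5}\ge1$. This holds because $\eta-\Delta\ge\zeta\eta$ and $k\to\infty$.

The learner's guarantee therefore applies. The test runs in time
$$2^{k^{1-\zeta}}N^{O(1)}=2^{O(k^{1-\zeta})}=2^{O(n^\beta)},\qquad \beta=\frac{1-\zeta}{1-\zeta/2}<1 .$$
This contradicts Lemma 2.3. ∎

## Appendix C: The Margin Algorithm

*Proof of Theorem 1.5(1).* Let $f(x)=\mathrm{sign}\langle w,x\rangle$ be the target, and set
$$\delta=\frac{(1-2\eta)\epsilon}4,\qquad r=\left\lceil\frac{\log_2(2/\sqrt\delta)}{\sqrt\gamma}\right\rceil,\qquad B=16^r\sqrt{2r+1},\qquad \tau=\frac{\delta}{4B}.$$

**A one-sided polynomial.** Let $T_r$ be the Chebyshev polynomial of degree $r$, and let $P(t)=\delta\,T_r(1+t)^2$. On $[-1,0]$ we have $0\le P\le\delta$. For $t\ge\gamma$ we have
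$$T_r(1+t)\ge\tfrac12(1+\sqrt\gamma)^r\ge\delta^{-1/2},$$
so $P(t)\ge1$. All roots of $T_r(1+t)$ are negative, so its coefficients are nonnegative. They sum to $T_r(2)\le4^r$.

Let $\psi(x)=(x^{\otimes j})_{j=0}^{2r}$. For each $\sigma\in\{\pm1\}$, the function $P(\sigma\langle w,x\rangle)$ can be written as $\langle v^*,\psi(x)\rangle$ with $\|v^*\|_2\le16^r$. Every $v$ in this ball defines a function $g_v(x)=\langle v,\psi(x)\rangle$ with $|g_v|\le B$.

**Finding an improvement.** Suppose that the current hypothesis $h$ satisfies $\Pr[h\ne f]>\epsilon$. Then some sign $\sigma$ has $\Pr[h=-\sigma,\ f=\sigma]>\epsilon/2$. For this sign, consider the concave objective
$$J(v)=\mathbf E\Big[\mathbf 1\{h(x)=-\sigma\}\,\big(\sigma y\,g_v(x)+\min(g_v(x),0)\big)\Big].$$
The function $g_{v^*}$ is nonnegative. Where $f=\sigma$, it is at least $1$ and $\mathbf E[\sigma y\mid x]\ge1-2\eta$. Where $f=-\sigma$, it is at most $\delta$. Hence
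$$J(v^*)\ge(1-2\eta)\epsilon/2-\delta=\delta .$$

Run projected stochastic gradient ascent on the ball of radius $16^r$. The stochastic supergradients have norm at most $2\sqrt{2r+1}$. After $O(B^2/\delta^2)$ steps, the averaged iterate $v$ has expected suboptimality at most $\delta/4$. By Markov's inequality, $J(v)\ge\delta/2$ with probability at least $1/2$.

The iterates are linear combinations of the vectors $\psi(x)$ for sampled $x$. The kernel $\sum_{j\le2r}\langle x,x'\rangle^j$ therefore implements this step in polynomial time in $N$ and $B/\delta$.

Now draw $\lambda$ uniformly from $[0,B]$, and let
$$U=\{x:\ h(x)=-\sigma,\ g_v(x)>\lambda\}.$$
Flipping $h$ on $U$ lowers its error by exactly $\mathrm{gain}(U)=\mathbf E[\sigma y\,\mathbf 1_U(x)]$. For every real $g$ we have $\sigma yg+\min(g,0)\le\sigma y\max(g,0)$. Thus, when $J(v)\ge\delta/2$,
$$\mathbf E_\lambda[\mathrm{gain}(U)]\ge J(v)/B\ge2\tau .$$
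The gain is at most $1$, so it is at least $\tau$ with probability at least $\tau$. If we also guess $\sigma$, one trial produces a region of gain at least $\tau$ with probability at least $\tau/4$.

**The learner.** Start with $h\equiv+1$. In each round, perform $O(\tau^{-1}\log(1/\tau))$ trials, and estimate every gain to within $\tau/4$ from fresh examples. If some estimate is at least $3\tau/4$, flip $h$ on that region. Otherwise, stop and output $h$.

When the estimates are accurate, each flip lowers the error by at least $\tau/2$. We may therefore limit the learner to $2/\tau+1$ rounds. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all estimates are accurate and every round with $\Pr[h\ne f]>\epsilon$ makes a flip.

In that event, the output satisfies $\Pr[h\ne f]\le\epsilon$, and hence $\mathrm{err}(h)\le\mathrm{OPT}+\epsilon$. Both learning and evaluating $h$ take time $\mathrm{poly}(N,1/\tau)$, which is the claimed bound. ∎
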